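\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\Algo}{\textsc{BinRec}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{On Recovering Convex Clusters\\ with Subexponentially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
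We ask how many label queries are needed to recover arbitrary convex clusters in $\R^m$ up to a small fraction of errors. In the worst case the answer is exponential in $m$, even under a constant margin. For Gaussian data $2^{\widetilde{\scO}(\sqrt m)}$ labels are known to suffice, but for data uniform on the cube the known bound is $m^{\scO(m)}$. We show that the Gaussian rate is universal for independent coordinates. If the coordinates are log-concave, or uniform on at least three equally spaced values, then every convex set has noise sensitivity $\scO(m^{1/4}\sqrt\delta)$ at noise rate $\delta$. This gives an agnostic recovery algorithm that needs no margin and uses $m^{\scO(\sqrt m)}$ queries and as much time per point. The same algorithmic bound holds for every fixed marginal of finite variance except the two-point ones, which require $2^{\Omega(m)}$ queries, and a similar bound holds for weakly dependent coordinates. For arbitrary log-concave data we show that a convex hull margin $\gamma$ reduces the number of queries to $(2+\gamma m)^{\scO(1/\gamma)}$, against roughly $(1+1/\gamma)^m$ for worst-case exact recovery. The exponents $\sqrt m$ and $1/\gamma$ are both optimal up to a logarithmic factor.
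\end{abstract}

\section{Introduction}
We study the recovery of clusters that are only known to be convex, in the query framework of Ashtiani et al.~\cite{AKB}. The learner receives a pool $X$ of $n$ points in $\R^m$ and may ask an oracle for the label of any of them. Each of $k$ clusters consists of the points inside an unknown convex set, and the remaining points form an unstructured background. Already for $k=1$ the hypothesis class has infinite VC-dimension, so some assumption is necessary.

Bressan et al.~\cite{BCLP21} assume a \emph{convex hull margin} $\gamma$ and recover the clusters exactly with roughly $(1+1/\gamma)^m\log n$ queries. For worst-case pools an exponential dependence on $m$ is unavoidable~\cite{BCLP20}. Tolerating errors does not remove it, since on a suitable packing of the sphere every subset is a convex cluster with margin. To escape the exponential one must therefore use something about the data.

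The main positive result of this kind is due to Klivans et al.~\cite{KOS}. Under the Gaussian distribution, convex sets can be learned agnostically to constant error in time $m^{\scO(\sqrt m)}$, and $2^{\Omega(\sqrt m)}$ queries are necessary. The proof rests on Ball's bound of $\scO(m^{1/4})$ on the Gaussian surface area of convex sets~\cite{Ball}. That bound fails for the uniform distribution on the cube, where a slightly smaller cube has surface area of order $m$. To our knowledge, the best bound for the cube and for other continuous product distributions is $m^{\scO(m)}$~\cite{HY}. For the ternary cube $\{-1,0,1\}^m$, Black et al.~\cite{BBH} leave a gap between $2^{\Omega(\sqrt m)}$ and $2^{\widetilde{\scO}(m^{3/4})}$. So is the rate $2^{\widetilde{\scO}(\sqrt m)}$ special to the Gaussian?

We show that it is not. Our contributions are the following, stated for constant $k$ and constant error.
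\begin{enumerate}
\item We introduce \emph{splittable} product distributions (Definition~\ref{def:split}). They include all products of log-concave laws, all grids $\{1,\dots,q\}^m$ with $q\ge3$, and all powers of a law with finite variance and at least three support points. We prove that convex sets are stable under resampling a fraction of order $1/\sqrt m$ of the coordinates (Theorem~\ref{thm:ns}). This yields an agnostic algorithm with $m^{\scO(\sqrt m)}$ queries and time $n\,m^{\scO(\sqrt m)}$, with no margin and no knowledge of the marginals (Theorem~\ref{thm:main}). It closes the gap of~\cite{BBH} up to a logarithm in the exponent. The algorithm also handles high-temperature Markov random fields (Theorem~\ref{thm:mrf}).
\item We drop independence and consider any pool distribution dominated by a log-concave density. Under convex hull margin $\gamma$, we show that $(2+\gamma m)^{\scO(1/\gamma)}$ queries suffice (Theorem~\ref{thm:margin}). For constant margin this is polynomial in the dimension.
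\item We prove lower bounds of $2^{\Omega(\sqrt m)}$ for every product distribution with bounded kurtosis and of $2^{\Omega(1/\gamma)}$ for the margin setting. Without a margin, both two-point marginals and the uniform distribution on a ball require $2^{\Omega(m)}$ queries (Theorem~\ref{thm:lower}).
\end{enumerate}
In particular we obtain a dichotomy. For i.i.d.\ coordinates from a fixed non-constant law with finite fourth moment, the query complexity on large pools is $2^{\Theta(m)}$ if the law has two support points and $2^{\widetilde\Theta(\sqrt m)}$ otherwise. Our queries are non-adaptive, so the upper bounds are also sample bounds for passive agnostic learning. Unlike those of~\cite{BCLP21}, our guarantees are approximate and distributional.

\paragraph{Additional related work.}
The closest work to Theorem~\ref{thm:ns} is that of Black et al.~\cite{BBH}. They bound the total influence of convex subsets of the ternary cube by following a random outward path and applying Sparre Andersen's theorem to separating halfspaces, and we build directly on this idea. We replace the moves $0\to\pm1$ by couplings that exist for general marginals, and we move many coordinates per step, in the spirit of Peres's argument for halfspaces~\cite{Peres}. The passage from noise stability to agnostic learning by $L^1$ regression follows~\cite{KKMS,BOW,FKV}, and discretization by sampled quantiles appears in~\cite{HY}.

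Theorem~\ref{thm:margin} uses toric K\"ahler--Einstein metrics~\cite{Legendre}. Moment maps were applied to log-concave measures in~\cite{Klartag,Fathi}, and the link between hypercontractivity and eigenvalue counts is studied in~\cite{Milman}. Learning Lipschitz functions under log-concave measures is the subject of~\cite{BK}. Our lower bounds use Nazarov's random polytopes~\cite{Nazarov}, as do those of~\cite{KOS}. An exponential lower bound for estimating a convex body from its own samples is given in~\cite{KDR}.

\section{Preliminaries and notation}
We write $c,C$ for positive absolute constants that may change from line to line, and assume $m\ge2$. An instance is a distribution of pairs $(x,y)\in\R^m\times\{0,\dots,k\}$. The law of $x$ is the \emph{pool distribution}. We draw $n$ independent pairs; the learner sees the points, and a query reveals the label of one of them. The \emph{error} of an algorithm is the expected fraction of the pool that it mislabels. If $n$ is below its query budget, an algorithm simply queries every point.

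A \emph{convex clustering} $\C=(K_1,\dots,K_k)$ consists of closed convex sets whose pairwise intersections have probability zero. It gives label $i$ to $K_i$ and label $0$ to the background. We set $\err(\C)=\Pr(\C(x)\ne y)$ and $\OPT=\inf_\C\err(\C)$. The instance is \emph{noiseless} if $\err(\C)=0$ for some $\C$.

All our algorithms have the same form. Fix a finite-dimensional linear space $\V$ of functions containing the constants, query $s$ points, and solve the linear program
\begin{equation}\label{eq:lp}
\min\Big\{\sum_{t=1}^s\sum_{j\ne y_t}p_j(x_t)^+ \;:\; p_0,\dots,p_k\in\V,\ \ p_0+\dots+p_k\equiv1\Big\}.
\end{equation}
Then give every other point $x$ the label $j$ with probability proportional to $p_j(x)^+$. Below, $\dist$ is the $L^1$ distance under the pool distribution.

\begin{lemma}\label{lem:reg}
For every convex clustering $\C$, this procedure has error at most
\[
\err(\C)+2\sum_{i=1}^k\dist(\one_{K_i},\V)+Ck\sqrt{\dim(\V)/s}.
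\]
\end{lemma}

Let $\mu$ be a product measure on $\R^m$. A function has \emph{degree} at most $D$ if it is a sum of functions of at most $D$ coordinates each. Every $f\in L^2(\mu)$ has an orthogonal Efron--Stein decomposition $f=\sum_{S\subseteq[m]}f_S$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Let $Y\sim\mu$, and obtain $Y'$ by resampling each coordinate independently with probability $\delta$. Then $T_\delta f(Y)=\E[f(Y')\mid Y]$ satisfies $T_\delta f=\sum_S(1-\delta)^{|S|}f_S$. The \emph{noise sensitivity} of a set $K$ with indicator $f$ is
\begin{equation}\label{eq:nsdef}
\NS_\delta(K)=\Pr\big(f(Y)\ne f(Y')\big)=2\dotp{f,f-T_\delta f}=\|f-T_\delta f\|_1 .
\end{equation}
Complete proofs of all statements are in the appendix.

\section{Recovery without margin under product distributions}\label{sec:product}
On the Boolean cube every subset is a convex cluster, because no value of a coordinate lies between two others. The next definition expresses the opposite situation. It asks that a coordinate can be generated by starting at a typical value and taking a random step with no preferred direction.

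\begin{definition}[Splittable distribution]\label{def:split}
Let $\alpha,\theta,\rho\in(0,\frac12]$. A product measure $\nu_1\otimes\dots\otimes\nu_m$ is $(\alpha,\theta,\rho)$-splittable if there are independent pairs $(U_i,V_i)$, $i\in[m]$, such that:
\begin{itemize}
\item[(S1)] $V_i\sim\nu_i$, and the law of $U_i$ is at most $\nu_i/\alpha$;
\item[(S2)] $\E\Var(g(V_i)\mid U_i)\ge\theta\Var g(V_i)$ for every $g\in L^2(\nu_i)$;
\item[(S3)] for almost every $u$ and every $w\in\R^m$, $\ \Pr\big(\dotp{w,V-U}\ge0\mid U=u\big)\ge\rho$.
\end{itemize}
\end{definition}

For a log-concave marginal, one takes $U_i$ to be the midpoint of $V_i$ and an independent copy of it. The definition covers many other cases.

\begin{lemma}\label{lem:examples}
\begin{itemize}
\item[(a)] If each $\nu_i$ has a log-concave density or is uniform on $\{1,\dots,q_i\}$ with $q_i\ge3$, the product is $(\frac12,c,\frac12)$-splittable.
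\item[(b)] If each $\nu_i$ is a law on $\{1,\dots,q\}$, $q\ge3$, with all masses at least $b$, the product is $(\frac12,cb,\frac12)$-splittable.
\item[(c)] If $\nu$ has finite variance and at least three support points, then $\nu^{\otimes m}$ is splittable with parameters depending only on $\nu$.
\end{itemize}
\end{lemma}

Our algorithm, \Algo, cuts each axis into bins at the coordinates of a few pool points. It then solves~\eqref{eq:lp} over the functions of degree at most $D$ that depend only on the bins of $x$.

\begin{theorem}\label{thm:main}
Let the pool distribution be $(\alpha,\theta,\rho)$-splittable, let $\ve\in(0,\frac12]$, and set
\[
D=\left\lceil\frac{\sqrt m}{\theta\sqrt\alpha}\Big(\frac{Ck}{\rho\ve}\Big)^{1/\rho}\log\frac{Ck}{\ve}\right\rceil .
\]
Then \Algo\ has error at most $\OPT+\ve$, makes $Q=(km/\ve)^{\scO(D)}$ queries, and runs in time $n\poly(Q)$. For log-concave marginals and for grids, $D=\scO\big(\sqrt m\,(k/\ve)^2\log(k/\ve)\big)$.
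\end{theorem}

For the solid cube this lowers the logarithm of the query bound from $m\log m$ to $\sqrt m\log m$. For the ternary cube it lowers it from about $m^{3/4}$ to $\sqrt m\log m$. The latter cannot be obtained from total influence alone, since some convex sets have influence $\Omega(m^{3/4})$~\cite{BBH}.

\subsection{Convex sets are noise stable}
Theorem~\ref{thm:main} follows from a structural result, which plays for product spaces the role that Ball's theorem plays for the Gaussian.

\begin{theorem}\label{thm:ns}
Under an $(\alpha,\theta,\rho)$-splittable measure, every closed convex $K\subseteq\R^m$ and every $\delta\in(0,1]$ satisfy
\[
\NS_\delta(K)\le\frac C\rho\left(\frac{\delta\sqrt m}{\theta\sqrt\alpha}\right)^{\rho}.
\]
In particular, $\NS_\delta(K)\le Cm^{1/4}\sqrt\delta$ for log-concave marginals and for grids.
\end{theorem}
\begin{proof}[Sketch of the proof]
Take $\rho=\frac12$ and constant $\alpha,\theta$. Start at $U$ and replace coordinates $U_i$ by $V_i$ in random order, about $\delta m$ at a time. Whenever this walk exits $K$, a hyperplane separates it from $K$. With probability of order $T^{-1/2}$ the walk stays beyond that hyperplane for the next $T$ steps. Only one exit can be the last, so the expected number of exits in $T$ steps is $\scO(\sqrt T)$.

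After a small adjustment of the pairs, the pool distribution is the law of the walk when a binomial number of coordinates have been replaced. That number fluctuates by $\sqrt m$, which is $T\approx1/(\delta\sqrt m)$ steps. Hence a typical step crosses the boundary with probability $\scO(T^{-1/2})$. Finally, by (S2), undoing one step loses as much variance as resampling at a rate of order $\delta$.
\end{proof}

\noindent\textbf{Remark.} The total influence $\sum_S|S|\,\|f_S\|_2^2$ of $f=\one_K$ is at most $m\NS_{1/m}(K)$. It is therefore $\scO(m^{3/4})$ on every grid, which for the ternary cube matches the lower bound of~\cite{BBH} up to a constant.

\subsection{Weakly dependent coordinates}
Sections of convex sets are convex, so Theorem~\ref{thm:ns} can be applied to coordinates that are only conditionally independent.

\begin{theorem}\label{thm:mrf}
Fix $q\ge3$, $d\ge1$ and $b>0$. Let the pool distribution be a Markov random field on $\{1,\dots,q\}^m$ whose graph has maximum degree $d$. Suppose that every conditional law of coordinate $i$ given the others has all masses at least $b$ and is at least $(1-\frac1{4d})\nu_i$, for a law $\nu_i$ that does not depend on the conditioning. Then \Algo, with one bin per value and $D=\scO\big((k/\ve)^4\sqrt m\log m\big)$, has error at most $\OPT+\ve$. It makes $m^{\scO(D)}$ queries, runs in time $n\,m^{\scO(D)}$, and does not need to know the graph.
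\end{theorem}
\begin{proof}[Sketch of the proof]
Applying Theorem~\ref{thm:ns} to one color class at a time shows that convex sets are stable under Glauber dynamics for a time of order $1/\sqrt m$. Slow eigenfunctions of the dynamics are close to having low degree, because after time $2\log m$ the state depends on very few initial coordinates.
\end{proof}

\section{Convex hull margin under log-concave distributions}\label{sec:margin}
Log-concavity alone does not give a subexponential bound, as the ball shows (Theorem~\ref{thm:lower}). Neither does a margin alone. In this section we show that the two together do. We use the distributional form of the margin of~\cite{BCLP21}.

\begin{definition}[Convex hull margin]\label{def:margin}
A convex clustering has margin $\gamma$ if for every $i\in[k]$ there is a seminorm $\|\cdot\|_i$ such that, under the pool distribution, almost every $x\notin K_i$ satisfies
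\[
\inf_{z\in K_i}\|x-z\|_i>\gamma\sup_{z,z'\in K_i}\|z-z'\|_i .
\]
\end{definition}

The seminorms are unknown to the learner. A margin forces gaps in the support, so we only require the pool distribution to be dominated by a log-concave density.

\begin{theorem}\label{thm:margin}
Let $\mu$ have a log-concave density on $\R^m$, let $B\ge1$ and $\gamma,\ve\in(0,1]$, and set $\lambda=(kB/\ve)^3/\gamma$. There is a learner, depending only on $\mu$ and these parameters, that makes $(2+m/\lambda)^{C\lambda}$ queries and has the following guarantee. If the pool distribution is at most $B\mu$, the error is at most $\err(\C)+\ve$ for every convex clustering $\C$ with margin $\gamma$.
\end{theorem}
\begin{proof}[Sketch of the proof]
By passing to level sets we may take $\mu$ uniform on a polytope. The polytope carries a reversible diffusion, coming from a K\"ahler--Einstein metric, whose drift is linear. Convex functions are subharmonic for this diffusion up to the drift. As a result, the ramp that rises from $0$ to $1$ across the margin has energy $\scO(1/\gamma)$, although its slope is $1/\gamma$. Positive Ricci curvature then bounds the number of eigenfunctions of that energy, and we apply Lemma~\ref{lem:reg} to their span.
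\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{thm:margin} bounds only the number of queries. We do not give an efficient way to compute the eigenfunctions.

\section{Lower bounds}\label{sec:lower}
The following result shows that the exponents of Theorems~\ref{thm:main} and~\ref{thm:margin} are optimal up to a logarithmic factor.

\begin{theorem}\label{thm:lower}
There are absolute constants $\ve_0,\kappa_0,B>0$ with the following property. In each case below, if $\kappa\ge\kappa_0$, then any algorithm with error at most $\ve_0$ on all noiseless instances with $k=1$ needs $\Omega(\min(n,e^{c\kappa}))$ queries. This holds even if it knows the pool distribution and may ask arbitrary yes/no questions.
\begin{itemize}
\item[(a)] Any product distribution whose standardized marginals have fourth moments at most $M$, with $\kappa=\sqrt{m/(2M)}$.
\item[(b)] The distribution $\nu^{\otimes m}$ for a two-point law $\nu$, with $\kappa=m$ and $c$ depending on $\nu$.
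\item[(c)] The uniform distribution on the ball, with $\kappa=m$.
\item[(d)] For $\gamma\ge1/m$, some distribution that is at most $B$ times the uniform one on the ball, with $\kappa=1/\gamma$, even if the cluster is promised to have margin $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}[Sketch of the proof]
Suppose the norm of a pool point has relative fluctuation $1/\kappa$. Among $e^{\Theta(\kappa)}$ random slabs of suitable width, a constant fraction of the points then lies outside exactly one. Intersecting a random subset of the slabs hides one bit per slab.
\end{proof}

We do not know whether the factor $\log m$ in the exponent of Theorem~\ref{thm:main} is needed on noiseless instances, nor whether Theorem~\ref{thm:ns} holds with exponent $\frac12$ for all marginals of Lemma~\ref{lem:examples}(c).

\appendix
\section*{APPENDIX}

\section{Proof of Lemma~\ref{lem:reg}}
Let $\ell_p(x,y)=\sum_{j\ne y}p_j(x)^+$ and $\bar\ell_p(x,y)=\sum_{j\ne y}\min(1,p_j(x)^+)$. Since $\sum_jp_j^+\ge1$, the prediction on $(x,y)$ is wrong with probability at most $\min(1,\ell_p)\le\bar\ell_p\le\ell_p$.

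We have $\bar\ell_p=\sum_j\int_0^1\one\{y\ne j,\ p_j(x)>t\}\,dt$. For each $j$ the events in this formula form a class of VC-dimension at most $\dim\V$. By the standard uniform convergence bound, the expected supremum over $p$ of the gap between the true and empirical means of $\bar\ell_p$ is at most $Ck\sqrt{\dim(\V)/s}$. As the algorithm minimizes the empirical mean of $\ell_p$, its error is at most $\E\ell_{p^*}+Ck\sqrt{\dim(\V)/s}$ for every fixed feasible $p^*$.

Let $p_i^*$ be a best $L^1$ approximation of $\one_{K_i}$ in $\V$ for $i\in[k]$, and let $p_0^*=1-\sum_{i\ge1}p_i^*$. Almost surely $\ell_{p^*}\le\one\{\C(x)\ne y\}+2\sum_{i\ge1}|p_i^*-\one_{K_i}|$, which gives the claim. \qed

\section{Proof of Lemma~\ref{lem:examples}}
If each $V_i-U_i$ is symmetric given $U_i$, then (S3) holds with $\rho=\frac12$. This is the case in (a) and (b), so there we check (S1) and (S2) for a single coordinate. Write $\mathcal E(g)=\E\Var(g(V)\mid U)$. Conditioning on more variables can only decrease this quantity. Let $V,V'$ be independent with law $\nu$.

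\paragraph{(a) Log-concave density $h$.} Let $U=(V+V')/2$. By log-concavity and Cauchy--Schwarz, the density of $U$ is
\[
2\int h(u+t)h(u-t)\,dt\le2h(u)\int\sqrt{h(u+t)h(u-t)}\,dt\le2h(u).
\]
Conditioning on the unordered pair $\{V,V'\}$ gives $\mathcal E(g)\ge\frac14\E(g(V)-g(V'))^2=\frac12\Var g$.

\paragraph{(a) Uniform law on $\{1,\dots,q\}$.} Let $U=(V+V')/2$ if this is an integer, and $U=V$ otherwise. Then $\Pr(U=u)\le2/q$. Write $g=g_0+a\chi+a'$, where $\chi$ is the indicator of the odd values and $g_0$ has mean zero on each parity class. Each class has mass at least $\frac13$, so
\[
\mathcal E(g)\ge\tfrac14\E\big[(g(V)-g(V'))^2;\ V+V'\text{ even}\big]\ge\tfrac16\|g_0\|_2^2 .
\]
Let $r_u=\min(u-1,q-u)$. The probabilities $p_u=\Pr(U=u,\,V-u\text{ even})$ and $p_u'=\Pr(U=u,\,V-u\text{ odd})$ satisfy $p_u\ge1/(3q)$ and $p'_u\ge r_u/q^2$. For $q\ge3$ we have $\sum_ur_u=\lfloor(q-1)^2/4\rfloor\ge q^2/9$, and hence
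\[
\mathcal E(\chi)=\sum_u\frac{p_up_u'}{p_u+p_u'}\ge\frac16\sum_u\frac{r_u}{q^2}\ge\frac1{54}.
\]
Since $\sqrt{\mathcal E}$ is a seminorm bounded by $\|\cdot\|_2$, we get $|a|/\sqrt{54}\le\sqrt{\mathcal E(g)}+\|g_0\|_2$. Therefore $\Var g\le\|g_0\|_2^2+a^2/4\le C\mathcal E(g)$.

\paragraph{(b)} The law $\nu$ is a mixture of the uniform law, with weight $bq$, and of another law. Use the previous pair on the first component and $U=V$ on the second. The law of $U$ is at most $2\nu$. Moreover $\mathcal E(g)\ge cbq\Var_{\rm unif}g\ge cb\Var_\nu g$, because $\nu$ is at most $q$ times the uniform law.

\paragraph{(c)} Choose a compact interval $I$ such that $I$ and both components of its complement have positive mass. Let $\nu_-,\nu_I,\nu_+$ be the three conditional laws. The means of $\nu_-$ and $\nu_+$ lie strictly on either side of $I$. So there are constants $a>0$ and $A>1$ such that every $u\in I$ is the mean of a mixture $\kappa_u$ of $\nu,\nu_-,\nu_+$ with $a\nu\le\kappa_u\le A\nu$.

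With probability $1/A$ draw $U\sim\nu_I$ and $V\sim\kappa_U$. Otherwise let $U=V$ have law proportional to $\nu-A^{-1}\int\kappa_u\,d\nu_I(u)$. Then $V\sim\nu$, the law of $U$ is at most $(1+1/\nu(I))\nu$, and $\mathcal E(g)\ge(a/A)\Var g$.

For (S3), condition on $U$ and on which case occurred in each coordinate. The steps $\xi_i=V_i-U_i$ are independent and centered. Since $a\nu\le\kappa_u\le A\nu$ and $I$ is compact, they satisfy $\E|\xi_i|\ge\beta\|\xi_i\|_2$ for some $\beta=\beta(\nu)\in(0,1]$. Let $S=\sum_iw_i\xi_i$, and let $\sigma_i$ be independent random signs. By symmetrization, Jensen's inequality and Khintchine's inequality,
\[
\E|S|\ge\tfrac12\E\Big|\sum_i\sigma_iw_i|\xi_i|\Big|\ge\tfrac12\E\Big|\sum_i\sigma_iw_i\E|\xi_i|\Big|\ge\frac{\beta}{2\sqrt2}\|S\|_2 .
\]
Either $S=0$ almost surely, or $\Pr(S>0)\ge(\E S^+)^2/\E S^2\ge\beta^2/32$. So (S3) holds with $\rho=\beta^2/32$. \qed

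\section{Proof of Theorem~\ref{thm:ns}}
Assume $K\ne\emptyset$ and let $f=\one_K$. Set $\tau=4\delta/\theta$. We may assume $\tau\le\frac12$, as the bound is trivial otherwise.

\paragraph{Preliminaries.}
Let $\lambda_i$ be the law of $U_i$ in Definition~\ref{def:split}. By (S1), $\nu_i^0=(1+\alpha)\nu_i-\alpha\lambda_i$ is a probability measure. Independently for each $i$, with probability $\frac12$ keep the pair $(U_i,V_i)$ and call $i$ \emph{active}. Otherwise replace it by a pair with $U_i=V_i\sim\nu_i^0$. From now on $(U,V)$ denotes the modified pairs. They are independent across coordinates. They still satisfy (S3), because an inactive coordinate has the same effect as $w_i=0$. By the choice of $\nu_i^0$,
\begin{equation}\label{eq:mix}
\alpha\,\mathrm{law}(U_i)+(1-\alpha)\,\mathrm{law}(V_i)=\nu_i .
\end{equation}
For $A\subseteq[m]$, let $Z(A)$ be the point with coordinates $V_i$ for $i\in A$ and $U_i$ for $i\notin A$. Let $A_j$ consist of the first $j$ elements of an independent uniformly random ordering of $[m]$. For $0\le j\le m-s$ define
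\[
\phi(j,s)=\Pr\big(f(Z(A_j))\ne f(Z(A_{j+s}))\big).
\]

We use the following consequence of Spitzer's combinatorial lemma~\cite[Theorem~2.2]{Spitzer}. For any reals $\xi_1,\dots,\xi_r$, the number of orderings in which all partial sums are nonnegative equals the number of permutations of $[r]$ in which every cycle $\Gamma$ has $\sum_{i\in\Gamma}\xi_i\ge0$.

\subsubsection*{Step 1: the walk crosses the boundary rarely}
\begin{lemma}\label{lem:cross}
If $s,T\ge1$ and $j+Ts\le m$, then $\sum_{t=0}^{T-1}\phi(j+ts,s)\le\frac3\rho T^{1-\rho}$.
\end{lemma}
\begin{proof}
Let $W_t=Z(A_{j+ts})$ for $0\le t\le T$. Let $\F_t$ be generated by $U$, the sets $A_j,A_{j+s},\dots,A_{j+ts}$, and the $V_i$ with $i\in A_{j+ts}$. Condition on $\F_t$ and suppose $W_t\notin K$. Let $w$ be $W_t$ minus its Euclidean projection on $K$, so that $\dotp{w,z-W_t}<0$ for all $z\in K$. Put $r=T-t$ and
\[
\xi_l=\dotp{w,W_{t+l}-W_{t+l-1}},\qquad l=1,\dots,r .
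\]
If all partial sums of the $\xi_l$ are nonnegative, then $W_t,\dots,W_T$ all lie outside $K$.

Each $\xi_l$ is the sum of $w_i(V_i-U_i)$ over a block of $s$ coordinates. The $r$ blocks are uniformly random disjoint subsets of $[m]\setminus A_{j+ts}$, so the $\xi_l$ are exchangeable. By Spitzer's lemma, the probability that all partial sums are nonnegative equals the probability that all cycle sums of an independent uniform permutation $\pi$ of $[r]$ are nonnegative.

Condition also on $\pi$ and on the blocks. Distinct cycle sums then involve disjoint sets of unrevealed $V_i$, so they are independent. By (S3), each is nonnegative with probability at least $\rho$. For $r\ge1$ the walk therefore stays outside $K$ until time $T$ with probability at least
\[
\E\,\rho^{\#\text{cycles}(\pi)}=\prod_{l=1}^r\frac{l-1+\rho}{l}\ge\rho\prod_{l=2}^r\Big(1-\frac1l\Big)^{1-\rho}=\rho\,r^{\rho-1}\ge\rho\,T^{\rho-1}.
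\]
For $r=0$ the probability is $1$.

Say that the walk \emph{exits} at time $t$ if $W_{t-1}\in K$ and $W_t\notin K$. The events ``the walk exits at time $t$ and stays outside $K$ until time $T$'' are disjoint for $t=1,\dots,T$. Summing their probabilities gives $\rho T^{\rho-1}\,\E[\#\text{exits}]\le1$. The number of changes in $f(W_0),\dots,f(W_T)$ is at most twice the number of exits plus one, which proves the lemma.
\end{proof}

Let $I\subseteq\{0,\dots,m-s\}$ be an interval of $\ell$ integers. If $\ell>s$, split $I$ into $s$ residue classes, each with at most $2\ell/s$ elements, and apply Lemma~\ref{lem:cross} to each. This gives
\begin{equation}\label{eq:interval}
\sum_{j\in I}\phi(j,s)\le\frac6\rho\,s^\rho\ell^{1-\rho}.
\end{equation}
For $\ell\le s$ the same bound follows from $\phi\le1$.

\subsubsection*{Step 2: one step from a typical point}
Let $A$ contain each $i\in[m]$ independently with probability $1-\alpha$. Obtain $A^-$ by deleting each element of $A$ independently with probability $\tau$. Set $Y=Z(A)$ and $Y^-=Z(A^-)$. The pairs $(Y_i,Y_i^-)$ are independent, and $Y_i\sim\nu_i$ by~\eqref{eq:mix}. Given $J=|A^-|$ and $S=|A\setminus A^-|$, the pair $(A^-,A)$ is distributed as $(A_J,A_{J+S})$. Hence $\Pr(f(Y)\ne f(Y^-))=\E\phi(J,S)$.

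Fix $1\le s\le m/2$. Given $S=s$, the variable $J$ is binomial with $m-s$ trials and success probability $p=\frac{(1-\alpha)(1-\tau)}{1-(1-\alpha)\tau}$. Here $p\ge\frac14$ and $1-p\ge\alpha$, so the variance is at least $\alpha m/8$ and the largest atom is $\pi^*\le C/\sqrt{\alpha m}$. By unimodality, the set of $j$ with $\Pr(J=j\mid S=s)>y$ is an interval. Its size $\ell(y)$ satisfies $\int_0^{\pi^*}\ell(y)\,dy=1$. By~\eqref{eq:interval} and H\"older's inequality,
\[
\E[\phi(J,s)\mid S=s]\le\frac6\rho s^\rho\int_0^{\pi^*}\ell(y)^{1-\rho}dy\le\frac6\rho(s\pi^*)^\rho\le\frac C\rho\Big(\frac s{\sqrt{\alpha m}}\Big)^\rho .
\]
The last bound holds trivially for $s=0$ and for $s>m/2$. Since $\E S\le\tau m$, Jensen's inequality gives
\begin{equation}\label{eq:step}
\Pr\big(f(Y)\ne f(Y^-)\big)\le\frac C\rho\Big(\tau\sqrt{m/\alpha}\Big)^\rho .
\end{equation}

\subsubsection*{Wrap-up}
Coordinate $i$ is active and lies in $A\setminus A^-$ with probability at least $\tau/4$. Given this event, $(Y_i^-,Y_i)$ is the original pair of Definition~\ref{def:split}. Conditioning also on whether the event occurs, (S2) gives
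\[
\E\Var(g(Y_i)\mid Y_i^-)\ge\tfrac{\tau\theta}4\Var g(Y_i)=\delta\Var g(Y_i).
\]
So the operator $R_ig=\E[g(Y_i)\mid Y_i^-]$ fixes constants and maps centered functions to centered functions, shrinking their squared norm by a factor of at most $1-\delta$. The operator $Rf=\E[f(Y)\mid Y^-]$ is the tensor product of the $R_i$. The functions $Rf_S$ are thus orthogonal, and
\[
\|Rf\|_2^2\le\sum_S(1-\delta)^{|S|}\|f_S\|_2^2=\dotp{f,T_\delta f}.
\]
By~\eqref{eq:nsdef}, and since conditional expectation minimizes the squared error,
\[
\NS_\delta(K)\le2\big(\|f\|_2^2-\|Rf\|_2^2\big)=2\,\E\Var(f(Y)\mid Y^-)\le2\,\Pr\big(f(Y)\ne f(Y^-)\big).
\]
Together with~\eqref{eq:step} this proves the general bound. The special case follows from Lemma~\ref{lem:examples}(a). \qed

\section{Proof of Theorem~\ref{thm:main}}
Let $\eta=\ve/(12k)$ and $r=\lceil4m/\eta\rceil$. On each axis, \Algo\ uses the coordinates of the first $r$ pool points as cuts. The bins are the cuts themselves and the open intervals into which they divide the line. Let $\V$ be the space of functions of degree at most $D$ of the bins, so that $\dim\V\le(1+m(2r+1))^D$. The algorithm queries these $r$ points and the next $s=Ck^2\ve^{-2}(1+m(2r+1))^D$ points, and solves~\eqref{eq:lp} on the latter. This gives the stated query and time bounds. By Lemma~\ref{lem:reg}, it suffices to show $\E\dist(\one_K,\V)\le3\eta$ for every closed convex $K$, where the expectation is over the cuts.

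\paragraph{Low degree.} Let $f=\one_K$ and $\delta=\theta\sqrt{\alpha/m}\,(\rho\eta/C)^{1/\rho}$. By Theorem~\ref{thm:ns} and~\eqref{eq:nsdef}, $\|f-T_\delta f\|_1\le\eta$. Let $g=\sum_{|S|\le D}(1-\delta)^{|S|}f_S$. Since $D\ge\delta^{-1}\log(1/\eta)$, we have $\|T_\delta f-g\|_2\le\eta$. Hence $\|f-g\|_1\le2\eta$.

\paragraph{Binning.} Let $\Pi$ be conditional expectation given the bins. By independence of the coordinates, $\Pi g\in\V$, so $\dist(f,\V)\le2\eta+\|f-\Pi f\|_1$. The last term is the probability that $f$ changes when all coordinates of a random point $Y$ are resampled within their bins. Resample them one at a time. Each intermediate point has the pool distribution and is independent of the cuts.

When coordinate $i$ is resampled, the section of $K$ by the corresponding line is a closed interval. So $f$ can change only if $Y_i$ shares an open bin with an endpoint $a$ of that interval. In that case, among $Y_i$ and the $r$ cuts, $Y_i$ is the unique smallest value that is at least $a$ or the unique largest value that is at most $a$. By exchangeability this has probability at most $2/(r+1)$. Summing over endpoints and coordinates gives $\E\|f-\Pi f\|_1\le4m/(r+1)\le\eta$. \qed

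\section{Proof of Theorem~\ref{thm:mrf}}
Constants in this proof may depend on $q,d,b$. Let $\eta=\ve/(4k)$ and $f=\one_K$. By Lemma~\ref{lem:reg}, it suffices to approximate $f$ within $\eta$ in $L^2$ by a function of degree $D$. Let $H_t$ be the semigroup of the continuous-time Glauber dynamics, which resamples each coordinate from its conditional law at rate $1$. It is self-adjoint for the pool distribution.

\paragraph{Stability.} Start from the pool distribution and let $W$ be the set of coordinates updated by time $\delta$. Color the graph properly with $d+1$ colors. Consider a second process that resamples the coordinates of $W$ one color class at a time. If $W$ is an independent set, the two processes have the same transition law, and $W$ fails to be independent with probability at most $md\delta^2$.

In the second process, the state before each stage has the pool distribution and is independent of the part of $W$ used in that stage. Given the other coordinates, the current class has a product law as in Lemma~\ref{lem:examples}(b), and the corresponding section of $K$ is convex. Theorem~\ref{thm:ns} thus applies to each stage, and
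\[
2\dotp{f,f-H_\delta f}\le Cm^{1/4}\sqrt\delta+md\delta^2 .
\]
Take $\delta=c\eta^4/\sqrt m$, so that the right side is at most $\eta^2/4$. Let $g$ be the projection of $f$ on the eigenfunctions of the dynamics with decay rate at most $1/\delta$. Then $\|f-g\|_2^2\le2\dotp{f,f-H_\delta f}\le\eta^2/4$.

\paragraph{Low degree.} We trace dependencies backwards in time, as in~\cite{LS}. Let $\beta=1/(4d)$. An update at $i$ can be performed by drawing from $\nu_i$ with probability $1-\beta$, and reading the neighbors of $i$ otherwise. Given all the randomness of the updates, the state $\Phi_t(x)$ at time $t$ depends on the initial state $x$ only through a set $S$ of coordinates, which does not depend on $x$.

The size of $S$ is stochastically dominated by the total population at time $t$ of $m$ independent branching processes. In each, a particle dies at rate $1$ and leaves $d$ children with probability $\beta$. If $N_t$ is the population of one of them, then $u(t)=\E(1+1/d)^{N_t}-1$ satisfies $u(0)=1/d$ and
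\[
u'=-u+\beta\big((1+u)^d-1\big)\le-u/2\qquad\text{while }0\le u\le1/d .
\]
For $t=2\log m$ we get $\E(1+1/d)^{|S|}\le(1+1/m)^m\le e$, and so $\Pr(|S|>D)\le e(1+1/d)^{-D}$.

Write $g=H_th$ with $\|h\|_2\le e^{t/\delta}$. The function $p(x)=\E[h(\Phi_t(x));\,|S|\le D]$ has degree at most $D$. By Cauchy--Schwarz and stationarity,
\[
\|g-p\|_2^2\le\Pr(|S|>D)\,\|h\|_2^2\le e^{1+2t/\delta}(1+1/d)^{-D}.
\]
This is at most $\eta^2/4$ for $D=C\eta^{-4}\sqrt m\log m$. \qed

\section{Proof of Theorem~\ref{thm:margin}}
\paragraph{Preliminaries.} We use the following known results.
\begin{itemize}
\item[(F1)] Every simple polytope $P\subset\R^m$ with rational vertices is the moment polytope of a compact toric K\"ahler--Einstein orbifold $M$, of real dimension $2m$ and positive Ricci curvature~\cite[Corollary~1.5]{Legendre}. Rescale the metric so that $\mathrm{Ric}=\frac12$, and normalize the volume to $1$. The moment map $x:M\to P$ pushes the volume to the uniform distribution on $P$ (Duistermaat--Heckman). Its components are Killing potentials, so $\nabla\Delta x_i=-2\,\mathrm{Ric}(\nabla x_i)$. Hence $\Delta x=-(x-\bar x)$, where $\bar x$ is the centroid of $P$.
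\item[(F2)] Such an orbifold is an $RCD^*(\frac12,2m)$ space~\cite{GKMS}, and the usual consequences of the curvature bound hold for its heat kernel $p_t$~\cite{BGL,GM}. These are the Myers bound $\mathrm{diam}(M)^2\le4\pi^2m$, the Li--Yau inequality $p_1(z,z')\le2^me^{\mathrm{diam}(M)^2/4}p_2(z,z'')$ for all $z,z',z''$, and hypercontractivity $\|e^{t\Delta}h\|_2\le\|h\|_{1+e^{-t}}$.
\item[(F3)] For every log-concave random vector $Y$, seminorm $\|\cdot\|$ and $a>0$, we have $\Pr(\|Y\|\le a)\,\E\|Y\|\le Ca$~\cite{Latala,Guedon}.
\end{itemize}
Call $g:\R^m\to[0,1]$ a \emph{ramp} if $g=\min(1,w/\gamma)$, where $w$ is the distance in some seminorm to a convex set of diameter $1$ in that seminorm. Fix $\eta\in(0,1)$ and let $\Lambda=C/(\eta^3\gamma)$.

\subsubsection*{Step 1: polytopes}
\begin{lemma}\label{lem:poly}
For $P$ as in (F1) there is a space $\V_P$ of dimension at most $(2+m/\Lambda)^{C\Lambda}$ such that every ramp is within $\eta$ of $\V_P$ in $L^1$ of the uniform distribution on $P$.
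\end{lemma}
\begin{proof}
Let $\V_P$ consist of the conditional expectations, given $x$, of the combinations of eigenfunctions of $-\Delta$ on $M$ with eigenvalue at most $\Lambda$.

\emph{Dimension.} Integrating the Li--Yau inequality over $z''$ gives $p_1\le e^{Cm}$. Since $p_1(z,\cdot)$ has integral $1$, hypercontractivity gives
\[
\|p_{1+t}(z,\cdot)\|_2\le\|p_1(z,\cdot)\|_{1+e^{-t}}\le\exp(Cme^{-t}).
\]
Squaring and integrating over $z$, the eigenvalues $\lambda_i$ satisfy $\sum_ie^{-2(1+t)\lambda_i}\le\exp(Cme^{-t})$. So at most $\exp(2(1+t)\Lambda+Cme^{-t})$ of them are at most $\Lambda$. Take $t=\log(1+m/\Lambda)$.

\emph{Approximation.} Let $g$ be a ramp, with seminorm $\|\cdot\|$ and convex set $K$. If $\Pr(g<1)\le\eta$, the constant $1$ approximates $g$. Otherwise pick $z\in K$. Then $\Pr(\|x-z\|\le2)>\eta$, and (F3) gives $\E\|x-\bar x\|\le2\E\|x-z\|\le C/\eta$.

The function $w$ is nonnegative, convex, and $1$-Lipschitz for $\|\cdot\|$. Mollification preserves these properties and changes $w$ by an arbitrarily small amount, so we may assume $w$ is smooth. Write $Dw$ for its Euclidean gradient. By the chain rule, convexity and (F1),
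\[
\Delta(w\circ x)=\sum_{i,j}\partial_{ij}w\,\dotp{\nabla x_i,\nabla x_j}-Dw\cdot(x-\bar x)\ge-\|x-\bar x\| .
\]
The function $G=g\circ x$ is Lipschitz, takes values in $[0,1]$, and satisfies $|\nabla G|^2=\gamma^{-1}\dotp{\nabla G,\nabla(w\circ x)}$ almost everywhere. Integrating by parts,
\[
\int_M|\nabla G|^2=-\frac1\gamma\int_MG\,\Delta(w\circ x)\le\frac{\E\|x-\bar x\|}\gamma\le\frac C{\eta\gamma}\le\eta^2\Lambda .
\]
So $G$ is within $\eta$ in $L^2(M)$ of its projection on eigenvalues at most $\Lambda$. Conditioning on $x$ does not increase this distance.
\end{proof}

\subsubsection*{Step 2: log-concave densities}
Let $h$ be the upper semicontinuous density of $\mu$, with maximum $h_0$ at $x_0$. For $j\ge1$ let $E_j=\{h\ge e^{-j}h_0\}$, and let $E_0=\emptyset$. Choose simple rational polytopes $P_j\supseteq E_j$ with volume $|P_j|\le2|E_j|$. Since $\sqrt{h_0h(x)}\le h(\frac{x+x_0}2)$, we have
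\[
\mu(\R^m\setminus E_J)\le e^{-J/2}\int\sqrt{h_0h}\le2^me^{-J/2}\le\eta
\]
for some $J=\scO(m+\log(1/\eta))$. Let $\V$ be spanned by the constants and the spaces $\one_{E_j\setminus E_{j-1}}\V_{P_j}$ for $j\le J$. On $E_j\setminus E_{j-1}$ we have $h\le e^{1-j}h_0$. By Lemma~\ref{lem:poly}, every ramp is therefore within
\[
\eta+\eta\sum_{j\ge1}e^{1-j}h_0|P_j|\le C\eta
\]
of $\V$ in $L^1(\mu)$. Here we used the pointwise bound $\sum_je^{-j}h_0\one_{E_j}\le Ch$.

\subsubsection*{Wrap-up}
Consider a cluster $K_i$ with margin $\gamma$. If its diameter in $\|\cdot\|_i$ is positive and finite, normalize it to $1$. The corresponding ramp equals $1-\one_{K_i}$ almost surely under the pool distribution, so $\dist(\one_{K_i},\V)\le CB\eta$. In the remaining cases $K_i$ either lies in a hyperplane or, by the margin condition, contains almost every pool point. Then $\one_{K_i}$ is almost surely constant.

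Now take $\eta=c\ve/(kB)$, so that $\Lambda=C\lambda$, and apply Lemma~\ref{lem:reg} with $s=Ck^2\ve^{-2}\dim\V$. The factors $J$ and $k^2\ve^{-2}$ are each at most $(2+m/\lambda)^{C\lambda}$, which gives the query bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Hidden bits.} Suppose there are disjoint regions $R_1,\dots,R_N$ with pool probabilities $\mu_i$, and closed convex sets $K_S$ for $S\subseteq[N]$, such that $K_S$ contains $R_i$ if $i\notin S$ and misses $R_i$ if $i\in S$. Draw $S$ uniformly and use $K_S$ as the cluster. Condition on the pool and on the algorithm's coins, and let $\hat\mu_i$ be the fraction of the pool in $R_i$.

Let $I_i$ be the mutual information between the bit $\one\{i\in S\}$ and the $Q$ answers. The bits are independent, so $\sum_iI_i\le Q$. By Pinsker's inequality, each point of $R_i$ is mislabeled with probability at least $\frac12-\sqrt{I_i}$. Using Cauchy--Schwarz and $\E\sum_i\hat\mu_i^2\le\sum_i\mu_i^2+1/n$, the error is at least
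\[
\frac12\sum_i\mu_i-\sqrt{Q\Big(\sum_i\mu_i^2+\frac1n\Big)} .
\]
It therefore suffices to find regions with
\begin{equation}\label{eq:regions}
\sum_i\mu_i\ge c\qquad\text{and}\qquad\sum_i\mu_i^2\le Ce^{-c\kappa}.
\end{equation}
In case (b) the support is the vertex set of a cube, and we take the $R_i$ to be its points.

\paragraph{Random slabs.} Let $\mu$ be a distribution such that, for independent $x,x'\sim\mu$,
\begin{equation}\label{eq:shell}
\Pr\big(\big||x|-1\big|\le1/\kappa\big)\ge\tfrac12,\qquad
\Pr\big(\min(|x-x'|,|x+x'|)\le\tfrac14\big)\le e^{-\kappa/4}.
\end{equation}
Let $G$ be the shell in the first condition. Let $t=\sqrt\kappa$, let $\Psi(a)$ be the probability that a standard normal exceeds $a$ in absolute value, and let $N=\lfloor1/\Psi(t)\rfloor$. Draw independent standard Gaussian vectors $g_1,\dots,g_N$ and set
\begin{align*}
K_S&=\{x:|\dotp{g_i,x}|\le t\text{ for all }i\in S\},\\
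R_i&=\{x\in G:|\dotp{g_i,x}|>t(1+2/\kappa),\ |\dotp{g_j,x}|\le t\text{ for all }j\ne i\}.
\end{align*}
For $x\in G$, both $t/|x|$ and $t(1+2/\kappa)/|x|$ equal $t+\scO(1/t)$. The values of $\Psi$ at these points are thus $\Theta(1/N)$, and $x$ lies in some $R_i$ with probability at least $c$. Hence $\E\sum_i\mu(R_i)\ge c$.

Now let $x,x'\in G$ satisfy $|x\pm x'|>\frac14$ for both signs. For $\kappa\ge\kappa_0$ the parallelogram law gives $|x\pm x'|\le2(1-c)$. If both points lie in $R_i$, then $|\dotp{g_i,x\pm x'}|>2t$ for one of the signs. This has probability at most $2\Psi(t/(1-c))\le2\Psi(t)e^{-c\kappa}$, because $\Psi(a)e^{a^2/2}$ is decreasing. Summing over $i$, and using the second condition in~\eqref{eq:shell} for the other pairs, we get $\E\sum_i\mu(R_i)^2\le3e^{-c\kappa}$. Since $\sum_i\mu(R_i)\le1$, Markov's inequality shows that some choice of the $g_i$ satisfies~\eqref{eq:regions}.

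\paragraph{Case (a).} Affine maps preserve convexity, so we may take $x=y/\sqrt m$, where $y$ has standardized independent coordinates. We have $\Var|x|^2\le M/m$, and Chebyshev's inequality gives the first condition in~\eqref{eq:shell}. For either sign, the variables $(y_i\pm y_i')^2$ are independent and nonnegative, with mean $2$ and second moment at most $16M$. By the lower-tail Chernoff bound for nonnegative variables, their sum is at most $m$ with probability at most $e^{-m/(32M)}=e^{-\kappa^2/16}$. This gives the second condition.

\paragraph{Cases (c) and (d).} Let $\mu$ be uniform on the unit ball and $\kappa\le m$. The first probability in~\eqref{eq:shell} is at least $1-1/e$ and the second is at most $2\cdot4^{-m}$. Taking $\kappa=m$ proves (c).

For (d), take $\kappa=1/\gamma$ and let the pool distribution be $\mu$ conditioned on $\bigcup_iR_i$. It is at most $B\mu$ for an absolute $B$, and it still satisfies~\eqref{eq:regions}. In the seminorm $\max_{i\in S}|\dotp{g_i,\cdot}|$, the set $K_S$ has diameter at most $2t$, and every pool point outside $K_S$ is at distance more than $2t/\kappa$ from it. So every $K_S$ has margin $\gamma$. \qed

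\end{document}
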